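# A Short Proof of the Rank Characterization of Low Dimensional Faces in the Second Lifting for Max-Cut

Claude

*Autonomous unpublished manuscript*

**Key words:** Max-Cut Problem, Semidefinite Relaxation, Cut Polytope, Gram Vectors, Matrix Rank.

**Abstract**

Let $Y$ be feasible for SDP2, the relaxation of Max-Cut on $n\ge3$ nodes that Anjos and Wolkowicz obtained by a second lifting, and let $X$ be its $n\times n$ projection. They proved that, for $m=1$ and $m=2$, three conditions are equivalent: $\operatorname{rank}Y=m$; $\operatorname{rank}X=m$; and $X$ lies in the relative interior of a face of the cut polytope of dimension $m-1$. We give a short, self-contained proof. In rank two, a single identity among the Gram vectors of $Y$ yields the rank of $Y$, its uniqueness given $X$, and the two cuts.

The same argument shows that whenever $\operatorname{rank}X\le3$, the matrix $X$ lies in the relative interior of a face of the cut polytope of dimension $\operatorname{rank}Y-1$. This contains the complete characterization of Anjos and Wolkowicz for $n=3$, and it characterizes the two-dimensional faces for every $n\geq 3$. Examples show that the statement fails for $\operatorname{rank}X=4$.

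## 1 Introduction

The Max-Cut problem asks for a bipartition of the nodes of an edge-weighted graph that maximizes the total weight of the crossing edges. It amounts to maximizing a linear function over the cut polytope $C_n$, and it is NP-hard. Its basic semidefinite programming (SDP) relaxation underlies the approximation algorithm of Goemans and Williamson [7]. A solution of rank one to that relaxation is a cut, but a solution of rank two may lie outside $C_n$.

Anjos and Wolkowicz [3] introduced a tighter relaxation, SDP2, whose variable $Y$ is indexed by pairs of nodes and projects to an $n\times n$ matrix $X$. In [2] they showed that $Y$ has rank one or two exactly when $X$ is, respectively, a vertex of $C_n$ or a relative interior point of an edge. For $n=3$ they showed that the rank of $Y$ always determines the dimension of the face where $X$ lies. Their proof starts with determinant computations for three nodes. It then classifies the entries of a rank-two matrix $X$, verifies a cut-extraction algorithm case by case, and proves separately that $X$ determines $Y$. It also uses the adjacency of any two vertices of $C_n$ [5].

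The closest subsequent work is that of Laurent [9], who extended the rank-two decomposition to Lasserre's hierarchy. In her indexing, where the second lifting corresponds to $t=1$, a matrix of rank at most $t+1$ at level $t$ is a convex combination of at most $2^t$ lifted cuts. (Our comparison with [9] rests on its stated results, not on a line-by-line comparison of proofs.) Bandeira and Kunisky [4, Theorem 2.17] used SDP duality to bound $\operatorname{rank}Y$ in terms of $X$ when $Y$ has the additional symmetry $Y_{ij,kl}=Y_{ik,jl}$. For such $Y$, their bound shows that $\operatorname{rank}X=2$ implies $\operatorname{rank}Y=2$. Rank guarantees for related relaxations of satisfiability appear in [1].

In this paper we derive the results of [2] from one observation: every linear relation among the columns of $X$ can be applied to each subscript of the Gram vectors of $Y$. The propagation of kernel relations is a familiar principle for moment matrices, going back to Curto and Fialkow [6], and a form of it underlies the bound in [4]. Our contribution is to use it to write all the Gram vectors in an orthogonal basis in which the coefficients display the cuts. The proof needs no induction, triangle inequalities, duality, or prior knowledge of the edges of $C_n$, and the rank-two theorem does not pass through the case $n=3$. The argument also covers $\operatorname{rank}X=3$ within SDP2, whereas the theorem of [9] reaches rank three at the next level. We have not found this extension stated elsewhere.

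Section 2 defines SDP2 and records two elementary lemmas. Section 3 proves the main theorem, Theorem 3.2. Section 4 treats rank three, including the case $n=3$, and gives counter-examples in rank four.

## 2 Formulations, Gram Vectors, and Ranks

Throughout, $n\ge3$. A vector $v\in\{\pm1\}^n$ represents a cut. If $Q$ is one quarter of the Laplacian of the graph, whose weights may have any sign, then the Max-Cut value is $\mu^*=\max\{v^TQv: v\in\{\pm1\}^n\}$. The cut polytope is
$$C_n=\operatorname{conv}\{vv^T: v\in\{\pm1\}^n\}.$$
The matrices $vv^T$ all have the same Frobenius norm, so each of them is a vertex.

Consider symmetric matrices $Y$ indexed by $0$ and the unordered pairs $ij=ji$, where $1\le i,j\le n$ and $i=j$ is allowed. (The pair $ij$ is written $T(i,j)$ in [2].) The set $\mathcal F_n$ consists of the positive semidefinite such $Y$ with unit diagonal that satisfy
$$Y_{0,ii}=1\quad\text{for all } i,\qquad Y_{0,ij}=Y_{ik,kj}\quad\text{for all } k \text{ and all } i<j.$$
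The *projection* of $Y$ is the matrix $X$ with entries $X_{ij}=Y_{0,ij}$. We denote its columns by $x_1,\dots,x_n$. The relaxation is
$$(\mathrm{SDP2})\qquad \nu_2^*=\max\{\operatorname{trace}QX: Y\in\mathcal F_n\}.$$
For a cut $v$, define $y$ by $y_0=1$ and $y_{ij}=v_iv_j$. The *lifted cut* $L(v)=yy^T$ belongs to $\mathcal F_n$ and projects to $vv^T$, so $\nu_2^*\ge\mu^*$. All these notions are invariant under relabelling the nodes.

### 2.1 Ranks of Matrices in $\mathcal F_n$

Write $Y\in\mathcal F_n$ as the Gram matrix of unit vectors $u_0$ and $u_{ij}=u_{ji}$. The constraints become
$$u_{ii}=u_0,\qquad \langle u_{ik},u_{jk}\rangle=\langle u_0,u_{ij}\rangle=X_{ij}\qquad\text{for all } i,j,k, \tag{2.1}$$
and $\operatorname{rank}Y$ is the dimension of the span of the $u_{ij}$.

**Lemma 2.1** *Let $Y\in\mathcal F_n$ have projection $X$. Then $\operatorname{rank}X\le\operatorname{rank}Y$. If $x_i=\sum_{p=1}^rA_{ip}x_p$ for all $i$, then*
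$$u_{ij}=\sum_{p,q=1}^rA_{ip}A_{jq}\,u_{pq}\qquad\text{for all } i,j.$$

**Proof.** By (2.1), for each $k$ the vectors $u_{1k},\dots,u_{nk}$ have Gram matrix $X$. This gives the rank inequality. It also gives $\|\sum_ic_iu_{ik}\|^2=c^TXc$, so these vectors satisfy every linear relation that the columns of $X$ satisfy. Thus $u_{ik}=\sum_pA_{ip}u_{pk}$ for all $i,k$. Apply this once to each subscript of $u_{ij}$. ■

### 2.2 Ranks of Matrices in Faces of $C_n$

For $X\in C_n$, let $\Phi(X)$ be the face of $C_n$, possibly $C_n$ itself, that has $X$ in its relative interior.

**Lemma 2.2** *Let $X\in C_n$. Then $\operatorname{rank}X\le\dim\Phi(X)+1$, and $z\in\operatorname{range}X$ for every vertex $zz^T$ of $\Phi(X)$.*

**Proof.** By Carathéodory's theorem, $X$ is a convex combination of at most $\dim\Phi(X)+1$ matrices of rank one. As a relative interior point, $X$ is also a convex combination of all the vertices of $\Phi(X)$ with positive weights. The range of a sum of positive semidefinite matrices contains the range of each summand. ■

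## 3 Ranks and Faces of Dimension Zero and One

### 3.1 Rank Characterization of Vertices and Edges

**Lemma 3.1** *Let $Y\in\mathcal F_n$ have projection $X$, with $\operatorname{rank}X\le2$. Then $X\in C_n$ and*
$$\operatorname{rank}X=\operatorname{rank}Y=\dim\Phi(X)+1.$$

**Proof.** If $\operatorname{rank}X=1$, write $x_i=v_ix_1$. Lemma 2.1 gives $u_{ij}=v_iv_ju_0$. Hence $\operatorname{rank}Y=1$, $v_i^2=1$, and $X=vv^T$ is a vertex.

If $\operatorname{rank}X=2$, then some $2\times2$ principal submatrix of $X$ is positive definite, so we may assume that $|X_{12}|<1$. Then $x_1,x_2$ form a basis of $\operatorname{range}X$. Write $x_i=a_ix_1+b_ix_2$, and put
$$v=a+b,\qquad w=a-b,\qquad f=\tfrac12(u_0+u_{12}),\qquad g=\tfrac12(u_0-u_{12}).$$
The vectors $f,g$ are orthogonal, with positive squared lengths $\lambda=\frac12(1+X_{12})$ and $1-\lambda$. By Lemma 2.1,
$$u_{ij}=(a_ia_j+b_ib_j)\,u_0+(a_ib_j+b_ia_j)\,u_{12}=v_iv_j\,f+w_iw_j\,g. \tag{3.1}$$
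Thus the $u_{ij}$ span the same plane as $f,g$, and $\operatorname{rank}Y=2$. Setting $i=j$ gives $f+g=v_i^2f+w_i^2g$, so $v,w\in\{\pm1\}^n$. Taking the inner product of (3.1) with $u_0=f+g$ gives
$$X=\lambda\,vv^T+(1-\lambda)\,ww^T\in C_n. \tag{3.2}$$

Finally, let $zz^T$ be a vertex of $\Phi(X)$. By Lemma 2.2 and (3.2), $z=\alpha v+\beta w$ for some scalars $\alpha,\beta$. Since $v$ begins with $(1,1)$ and $w$ with $(1,-1)$, we have $|\alpha+\beta|=|\alpha-\beta|=1$. Hence $\alpha\beta=0$, and $z$ is $\pm v$ or $\pm w$. As $X$ is not a vertex, $\Phi(X)$ is the edge joining $vv^T$ and $ww^T$. ■

The main theorem follows at once.

**Theorem 3.2** (Anjos and Wolkowicz [2, Theorems 4.1 and 4.10]) *Let $Y\in\mathcal F_n$ have projection $X$, and let $m\in\{1,2\}$. The following are equivalent:*

1. $\operatorname{rank}Y=m$;
2. $\operatorname{rank}X=m$;
3. *$X$ lies in the relative interior of a face of $C_n$ of dimension $m-1$.*

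**Proof.** By Lemmas 2.1 and 2.2, each condition implies $\operatorname{rank}X\le2$. Lemma 3.1 then gives the other two. ■

### 3.2 A Formula for the Cuts and Uniqueness of $Y$

The next corollary replaces Algorithm 4.4 and Lemma 4.9 of [2].

**Corollary 3.3** *Let $Y\in\mathcal F_n$ have projection $X$. If $\operatorname{rank}X=1$, then $Y=L(x_1)$. If $\operatorname{rank}X=2$ and the nodes are labelled so that $|X_{12}|<1$, then*
$$Y=\lambda L(v)+(1-\lambda)L(w),\qquad\text{where}\quad \lambda=\frac{1+X_{12}}2,\quad v=\frac{x_1+x_2}{1+X_{12}},\quad w=\frac{x_1-x_2}{1-X_{12}}.$$
*In both cases $X$ determines $Y$. If, in addition, $Y$ is optimal for SDP2, then $\nu_2^*=\mu^*$ and these cuts are optimal.*

**Proof.** In rank one, $u_{ij}=v_iv_ju_0$ with $v=x_1$. In rank two, taking inner products of the vectors (3.1) gives the expression for $Y$. The first two columns of (3.2) are $\lambda v\pm(1-\lambda)w$, which gives the formulas for $v$ and $w$.

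If $Y$ is optimal, then $\nu_2^*\ge\mu^*$ is an average, with positive weights, of the values of these cuts. Each value is at most $\mu^*$, so all of them equal $\mu^*$. ■

## 4 Ranks and Faces of Dimension Two and Three

### 4.1 Implications of Rank Three

In rank three, the sum and difference $f,g$ are replaced by four signed sums. The diagonalization by a Hadamard matrix that produces them is standard for moment matrices on the hypercube; see for example [9].

**Lemma 4.1** *Let $Y\in\mathcal F_n$ have projection $X$, with $\operatorname{rank}X=3$. Then $X\in C_n$, the face $\Phi(X)$ is a simplex of dimension $\operatorname{rank}Y-1$, and $X$ determines $Y$.*

**Proof.** Relabel so that $x_1,x_2,x_3$ form a basis of $\operatorname{range}X$, and write $x_i=\sum_{p=1}^3A_{ip}x_p$. The first three rows of $A$ form the identity matrix.

Let $s$ run over the four vectors in $\{\pm1\}^3$ with $s_1=1$, and put
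$$h_s=(1,\ s_1s_2,\ s_1s_3,\ s_2s_3)^T,\qquad \lambda_s=\tfrac14(1+s_1s_2X_{12}+s_1s_3X_{13}+s_2s_3X_{23}).$$
The $h_s$ are orthogonal with squared length $4$, and $\sum_s\lambda_s=1$. Let $U$ have columns $u_0,u_{12},u_{13},u_{23}$. By (2.1),
$$U^TU=\begin{pmatrix}1&X_{12}&X_{13}&X_{23}\\X_{12}&1&X_{23}&X_{13}\\X_{13}&X_{23}&1&X_{12}\\X_{23}&X_{13}&X_{12}&1\end{pmatrix},\qquad\text{so}\qquad U^TUh_s=4\lambda_sh_s.$$
Hence the vectors $f_s=\frac14Uh_s$ are orthogonal, with $\|f_s\|^2=\lambda_s$. Moreover $U=\sum_sf_sh_s^T$, that is, $u_{pq}=\sum_ss_ps_qf_s$ for $p,q\le3$.

Let $S=\{s:\lambda_s>0\}$ and $v^s=As$. Lemma 2.1 gives
$$u_{ij}=\sum_{s\in S}v^s_iv^s_j\,f_s. \tag{4.1}$$
Thus $\operatorname{rank}Y=|S|$. Setting $i=j$ and comparing with $u_0=\sum_{s\in S}f_s$ shows that $v^s\in\{\pm1\}^n$ for $s\in S$. Taking inner products gives
$$Y=\sum_{s\in S}\lambda_sL(v^s),\qquad X=\sum_{s\in S}\lambda_s\,v^s(v^s)^T\in C_n. \tag{4.2}$$
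Since $A$ and the $\lambda_s$ depend only on $X$, so does $Y$.

Now let $zz^T$ be a vertex of $\Phi(X)$, with $z_1=1$. By Lemma 2.2, $z\in\operatorname{range}X$. As $X$ is symmetric, the entries of $z$ satisfy the same relations as the columns of $X$, so $z=v^s$ for $s=(z_1,z_2,z_3)^T$. The four matrices $v^s(v^s)^T$ are linearly independent, because their entries in positions $11,12,13,23$ form the vectors $h_s$. Therefore the expansion of $X$ over all vertices of $\Phi(X)$ with positive weights coincides with (4.2). So $\Phi(X)$ is a simplex with $|S|$ vertices. ■

**Theorem 4.2** *Let $Y\in\mathcal F_n$ have projection $X$.*

1. *If $\operatorname{rank}X\le3$, then $X\in C_n$ and $\operatorname{rank}Y=\dim\Phi(X)+1$.*
2. *For every $n\ge3$, $\operatorname{rank}Y=3$ if and only if $X$ lies in the relative interior of a two-dimensional face of $C_n$.*
3. ([2, Theorem 3.14]) *If $n=3$, then $X\in C_3$, and for $m=1,2,3,4$, $\operatorname{rank}Y=m$ if and only if $X$ lies in the relative interior of a face of $C_3$ of dimension $m-1$.*

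**Proof.** The first statement combines Lemmas 3.1 and 4.1. Its hypothesis follows from either condition in the second statement, by Lemmas 2.1 and 2.2, and it always holds when $n=3$. ■

**Corollary 4.3** *If $Y$ is optimal for SDP2 and its projection has rank three, then $\nu_2^*=\mu^*$ and every cut in (4.2) is optimal.*

**Proof.** Apply the averaging argument of Corollary 3.3 to (4.2). ■

### 4.2 Counter-Examples for the Rank-Four Case

Both conclusions in the first statement of Theorem 4.2 can fail when $\operatorname{rank}X=4$.

**Example 4.4** Let $n=4$, regard the vectors $h_s$ as cuts, and put $Y=\frac14\sum_sL(h_s)$. Then $X=I$, and $\operatorname{rank}Y=4$ by Lemma 2.1. But $I$ is the average of all the vertices of $C_4$, so $\dim\Phi(X)=\dim C_4=6$.

**Example 4.5** This is the five-node case of a construction of Laurent [8]. Let $X=\frac14(5I-J)$, where $J$ denotes an all-ones matrix. Then $X$ has rank four. Set $Y_{ij,kl}=\frac38$ for distinct $i,j,k,l$. Let each row $ii$ repeat row $0$, and fill the other entries according to the constraints.

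After deleting the repeated rows and columns, the Schur complement of $Y_{0,0}$ is $\frac5{16}(4I+2P-J)$, where $P$ is the adjacency matrix of the Petersen graph. The matrix $P$ has eigenvalue $3$ on the all-ones vector, and eigenvalues $1$ and $-2$ on its orthogonal complement. Hence the Schur complement is positive semidefinite and $Y\in\mathcal F_5$.

However, the entries of $X$ sum to $0$, while those of $vv^T$ sum to $(\sum_iv_i)^2\ge1$ for every $v\in\{\pm1\}^5$. So $X\notin C_5$.

## 5 Conclusion

The characterization of the vertices and edges of $C_n$ by ranks in SDP2 reduces to the identity (3.1), which also gives the cuts and the uniqueness of $Y$. Its analogue (4.1) settles the case $n=3$ and extends the characterization by $\operatorname{rank}Y$ to two-dimensional faces for all $n\ge3$. The projection of a feasible matrix belongs to the cut polytope whenever it has rank at most three, and for $n=5$ this already fails in rank four.
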